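\documentclass[10pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Averages of inverse $M$-matrices and annealed Green functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the expected inverse of a random $M$-matrix, when finite, is again an inverse
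$M$-matrix, under a positive dependence condition that holds for independent or MTP$_2$ entries
with finite moments. Under the same condition, the averaged Green operator of a Markov process with
random killing, when bounded, is the potential of a sub-Markov resolvent. We give two applications.
The first is an infrared bound, without reflection positivity, for ferromagnets whose single spin
densities are Gaussian mixtures. The second is a nondegenerate annealed invariance principle for
simple random walk among a Poisson system of moving traps, in dimension $d\ge5$ and for every
finite killing rate.
\end{abstract}

\setlength{\parskip}{0.1cm}

{\small\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction and Main Results.}

In this article we show that, for a large class of random media, the average of the Green function
over the medium is exactly the Green function of another Markov chain, or of a sub-Markov resolvent
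in the case of a general state space. Dellacherie, Mart\'inez and San Mart\'in \cite{DMS2020}
characterized symmetric potential matrices by the inequality $\langle (Ux-\ind)^+,x\rangle\ge0$.
Their aim was to recognize a kernel as a Green function when no generator is available, as was done
in \cite{Powers} for powers of the Brownian Green function. Averaged, or {\it annealed}, Green
functions are basic examples of kernels that come without a generator. However, the inequality is
not linear in $U$, and a sum of potentials need not be a potential. We find a positive dependence
condition on the medium under which averaging does preserve potentials.

We first fix the terminology.

\begin{definition}
An {\it $M$-matrix} is a nonsingular matrix $M$ with nonpositive off-diagonal entries and
nonnegative inverse. The inverse $U=M^{-1}$ is a {\it potential} if moreover $M\ind\ge0$, and a
{\it double potential} if both $U$ and $U^t$ are potentials.
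\end{definition}

Inequalities between vectors or matrices are entrywise, $\II$ is the identity, and $\EE$ is the
expectation over the medium. Let $a$ be a nonnegative matrix whose off-diagonal entries are
integers. For an $M$-matrix $M$ of the same size put
$$
\chi_a(M)=\prod_i e^{-a_{ii}M_{ii}}\prod_{i\ne j}|M_{ij}|^{a_{ij}},\qquad 0^0=1.
$$
This is the weight of a path that spends time $a_{ii}$ at $i$ and jumps $a_{ij}$ times from $i$
to $j$.

\begin{definition}
A random $M$-matrix is {\it attractive} if $\Psi(a)=\EE\,\chi_a(M)$ is always finite and
\begin{equation}
\label{eq:att}
\Psi(a+b+c)\,\Psi(b)\ \ge\ \Psi(a+b)\,\Psi(b+c)\qquad\text{for all }a,b,c.
\end{equation}
A random field $V=(V(x))_{x\in F}$ with values in $[0,\infty]$ is {\it attractive} if
$\Psi(a)=\EE\exp(-\int V\,da)$ satisfies \eqref{eq:att} for all finite measures $a,b,c$ on $F$
with finite support.
\end{definition}

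Recall that a random vector is MTP$_2$ if it has a density $f$, with respect to a product of
$\sigma$-finite measures, such that $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$.

\begin{proposition}
\label{pro:ex}
The following are attractive.
\begin{enumerate}[(i)]
\item A random $M$-matrix whose off-diagonal entries have moments of all orders, if each entry is a
nondecreasing function of one coordinate of a common MTP$_2$ vector. This includes matrices with
independent entries, and symmetric matrices with independent entries on and above the diagonal.
\item A nonnegative field whose values on each finite set are functions of the kind described in
$(i)$.
\item A field with values in $[0,\infty)$ and infinitely divisible finite dimensional laws, such as
a Poisson shot noise.
\item The square of any centered Gaussian field.
\item Sums of independent attractive fields, and increasing limits of attractive fields.
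\end{enumerate}
\end{proposition}

The main result is the following.

\begin{theorem}
\label{the:1}
Let $M$ be an attractive random $M$-matrix such that $U=\EE(M^{-1})$ is finite.
\begin{enumerate}[(i)]
\item $U$ is an inverse $M$-matrix, and
\begin{equation}
\label{eq:bounds}
(U^{-1})_{ij}\le \EE(M_{ij})\quad(i\ne j),\qquad\qquad (U^{-1})_{ii}\le \frac1{\EE(1/M_{ii})}.
\end{equation}
\item If $M^{-1}$ is almost surely a potential, or almost surely a double potential, then so is $U$.
\end{enumerate}
\end{theorem}

Thus the random chain can be replaced, for all pairs of states at once, by a single deterministic
chain whose jump rates are at least the mean rates. In the double potential case, $U$ satisfies the
inequality of \cite{DMS2020}.

\begin{example}
Positive association of the entries is not enough. Let $\xi_1,\xi_3$ be independent and uniform on
$\{0,1\}$, and let $\xi_2=\xi_1\vee\xi_3$. These variables are associated, being increasing
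functions of independent ones. Take
$$
M=\begin{pmatrix}1&-\xi_1&0&0\\0&1&-\xi_2&0\\0&0&1&-\xi_3\\0&0&0&1\end{pmatrix},
\qquad\text{so that}\qquad
U=\begin{pmatrix}1&1/2&1/2&1/4\\0&1&3/4&1/2\\0&0&1&1/2\\0&0&0&1\end{pmatrix}.
$$
Then $M^{-1}$ is always a double potential, but $(U^{-1})_{14}=1/16>0$.
\end{example}

We now leave the finite setting. Let $(X_t,P_x)$ be a time homogeneous Markov process with right
continuous paths in a Polish space $F$ and lifetime $\zeta$. Let $V$ be a jointly measurable
nonnegative random field on $F$, independent of $X$. The annealed Green operator is
$$
Uf(x)=\EE\,E_x\int_0^\zeta f(X_t)\,e^{-\int_0^tV(X_s)\,ds}\,dt .
$$

\begin{theorem}
\label{the:2}
Assume that $V$ is attractive and that $U\ind$ is bounded.
\begin{enumerate}[(i)]
\item There is a sub-Markov resolvent $(R_p)_{p>0}$ on $F$ such that $R_p\to U$ in operator norm, on
bounded functions, as $p\downarrow0$. In particular $U$ satisfies the Complete Maximum Principle: if
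$f$ is bounded and $Uf\le1$ on $\{f>0\}$, then $Uf\le 1$ everywhere.
\item Assume also that $X$ is a L\'evy process on $\RR^d$ or $\ZZ^d$, with $\zeta=\infty$ and
$E_0e^{ik\cdot X_t}=e^{-t\psi(k)}$, and that $V$ is stationary with finite mean $v$. Let
$u=U(0,\cdot)$ and let $\ell$ be its total mass. Then there is a nonnegative measure $\Sigma$, of
mass $v-1/\ell$, such that
\begin{equation}
\label{eq:dyson}
\frac1{\widehat u(k)}=\frac1\ell+\psi(k)+\int(1-e^{ik\cdot x})\,\Sigma(dx).
\end{equation}
\end{enumerate}
\end{theorem}

Part $(ii)$ says that averaging over the medium amounts to killing $X$ at a constant rate and adding
an independent compound Poisson process. In physical terms, the self-energy in the Dyson equation is
a nonnegative measure, at any strength of the disorder.

The first application concerns ferromagnets with spins $\phi_1,\dots,\phi_n\in\RR^N$, $N\ge1$. Let
$J$ be a nonnegative symmetric matrix with zero diagonal, and consider the law proportional to
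\begin{equation}
\label{eq:spin}
\exp\Big(\frac12\sum_{i,j}J_{ij}\,\phi_i\cdot\phi_j\Big)\prod_i f_i(\phi_i)\,d\phi_i,
\qquad f_i(\phi)=\int_{[0,\infty)} e^{-s|\phi|^2/2}\,\rho_i(ds),
\end{equation}
where the $\rho_i$ are nonnegative Radon measures.

\begin{corollary}
\label{cor:spin}
Assume that \eqref{eq:spin} is normalizable and has finite second moments, and let $C$ be the
covariance matrix of the first components of the spins. Then $C$ is an inverse $M$-matrix and
$(C^{-1})_{ij}\le-J_{ij}$ for $i\ne j$. For a translation invariant model on a discrete torus, this
gives the infrared bound
\begin{equation}
\label{eq:ir}
\frac1{\widehat C(k)}\ \ge\ \frac1{\widehat C(0)}+\sum_xJ_{0x}(1-\cos k\cdot x).
\end{equation}
The same conclusions hold for the pinned free field, where $f_i(\phi)\,d\phi$ is replaced by
$e^{-m_i|\phi|^2/2}d\phi+\varepsilon\delta_0(d\phi)$, with $\varepsilon>0$ and $\diag(m)-J$ positive
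definite.
\end{corollary}

The second application uses the pathwise form of the argument. Let $X$ be a simple random walk on
$\ZZ^d$ with jump rate $\kappa>0$, started at $0$. At time $0$ place independent Poisson$(\nu)$
numbers of traps on the sites, $\nu>0$, and let the traps move as independent simple random walks
with a common positive jump rate. Let $\eta_t(x)$ be the number of traps at $x$ at time $t$. The walk
is killed at rate $\beta\eta_t(X_t)$. Denote by $Z_t$ the annealed probability that it survives up to
time $t$, and by $\mathbf P_t$ the annealed law of $(X_s)_{s\le t}$ conditioned on this event.

\begin{theorem}
\label{the:3}
Let $d\ge5$ and $0<\beta<\infty$. There are constants $\lambda\ge0$ and $z,\sigma>0$ such that, as
$t\to\infty$, $e^{\lambda t}Z_t\to z$ and the law of $(X_{st}/\sqrt t)_{0\le s\le1}$ under
$\mathbf P_t$ converges to that of $\sigma$ times a standard Brownian motion.
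\end{theorem}

For inverse $M$-matrices and their relation to Potential Theory we refer to \cite{libro}.
Simonovits \cite{Simonovits} proved $\EE(\II-A)^{-1}\ge(\II-\EE A)^{-1}$ for input--output matrices
with independent entries. Kalikow \cite{Kalikow} represented one row of an annealed Green function by
an auxiliary Markov chain, which depends on the row. For random divergence form operators the inverse
of the annealed Green function was studied perturbatively by Bourgain \cite{Bourgain}, and Keller and
Lemm \cite{KellerLemm} raised the question of when it generates a random walk. Theorem \ref{the:2}
answers the analogous question for attractive random killing. It does not cover their model (see
Section \ref{sec:comp}). The bound \eqref{eq:ir} is of the type proved in \cite{FSS} using reflection
positivity, and the pinned field is studied in \cite{BV}. For moving traps, the decay rate of $Z_t$
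is studied in \cite{DGRS}. The closest result we know to Theorem \ref{the:3} is due to Athreya,
Drewitz and Sun \cite{ADS}: an invariance principle for $d\ge6$, with $\sigma>0$ when the killing
rate is small.

Our main tool is the argument of Kaluza \cite{Kaluza} for log-convex sequences, applied along each
path. Versions of it for kernels that are not of convolution type are known in the theory of Volterra
equations \cite{GLS}, and the coefficients it produces here are Boolean cumulants \cite{SW}. Renewal
structures for self-attracting paths were constructed by other means by Ioffe and Velenik \cite{IV},
for ballistic walks, and by Mukherjee and Varadhan \cite{MV}, for the polaron.

\section{Proof of Theorem \ref{the:1} and Theorem \ref{the:2}.}

We begin by checking the list of attractive media.

\begin{proof}(Proposition \ref{pro:ex})
$(i)$ If $\Psi(b)=0$, both sides of \eqref{eq:att} vanish. Otherwise, reweight the law of the
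MTP$_2$ vector by $\chi_b(M)/\Psi(b)$. This is a product of functions of single coordinates, so the
new law is MTP$_2$. Under an MTP$_2$ law, two nonincreasing functions are nonnegatively correlated
(the FKG inequality, \cite{FKG}, \cite{KR}). For $\chi_a(M)$ and $\chi_c(M)$ this is \eqref{eq:att}.
The proof of $(ii)$ is the same.

$(iii)$ On a finite set,
$-\log\Psi(a)=\langle a,y_0\rangle+\int(1-e^{-\langle a,y\rangle})\,\mu(dy)$, where $\mu$ is a
measure on nonnegative vectors. The logarithm of the ratio of the two sides of \eqref{eq:att} is
$$
\int(1-e^{-\langle a,y\rangle})\,e^{-\langle b,y\rangle}\,(1-e^{-\langle c,y\rangle})\,\mu(dy)\ge0 .
$$

$(iv)$ Let $V=\phi^2$. After reweighting by $e^{-\langle a,V\rangle}$, the vector $\phi$ is still
centered Gaussian, with some covariance $C^a$. Hence
$\partial_i\partial_j\log\Psi(a)=2(C^a_{ij})^2\ge0$. Integrating
$\partial_s\partial_t\log\Psi(b+sa+tc)$ over $[0,1]^2$ gives \eqref{eq:att}.

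$(v)$ Inequality \eqref{eq:att} is preserved by products and pointwise limits of the functions $\Psi$.
\end{proof}

The next lemma is Theorem \ref{the:1} for a chain that follows one fixed path.

\begin{lemma}
\label{lem:kaluza}
Let $\xi_1,\dots,\xi_n$ be nonnegative random variables. For $0\le i\le j\le n$ put
$w(i,j)=\EE(\xi_{i+1}\cdots\xi_j)$, with $w(i,i)=1$. Assume that these numbers are finite and that
\begin{equation}
\label{eq:kaluza}
w(i,j)\,w(i+1,j-1)\ge w(i,j-1)\,w(i+1,j),\qquad j\ge i+2 .
\end{equation}
Write the inverse of the upper triangular matrix $w$ as $\II-h$. Then $h\ge0$, the entry $h(i,j)$
depends only on the joint law of $\xi_{i+1},\dots,\xi_j$, and
\begin{equation}
\label{eq:renewal}
w(0,n)=\sum_{k\ge1}\ \sum_{0=n_0<\dots<n_k=n}h(n_0,n_1)\cdots h(n_{k-1},n_k).
\end{equation}
If all the $\xi_i$ are bounded by $1$, then $\sum_jh(0,j)\le1$.
\end{lemma}

\begin{proof}
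The matrices $h$ and $w-\II$ are nilpotent. So $w=\sum_{k\ge0}h^k$, which gives \eqref{eq:renewal},
and
$$
h(i,j)=\sum_{k\ge1}(-1)^{k-1}\sum_{i=n_0<\dots<n_k=j}w(n_0,n_1)\cdots w(n_{k-1},n_k).
$$
This shows the stated dependence. We prove $h(0,n)\ge0$ by induction on $n$, starting from
$h(0,1)=\EE\xi_1$. If some $\xi_l$ vanishes almost surely, every term in the last formula for
$h(0,n)$ is zero. Otherwise \eqref{eq:kaluza} shows, by induction on $j-i$, that all the $w(i,j)$
with $i\le j$ are positive. It also shows that $r_k=w(0,k)/w(1,k)$ is nondecreasing in $k\ge1$.

For $i<n$ the identity $w(\II-h)=\II$ gives $w(i,n)=\sum_{i\le k<n}w(i,k)h(k,n)$. Let $n\ge2$ and
subtract $r_n$ times the equation for $i=1$ from the equation for $i=0$. We get
$$
h(0,n)=\sum_{k=1}^{n-1}(r_n-r_k)\,w(1,k)\,h(k,n),
$$
which is nonnegative by the induction hypothesis.

Assume now $\xi_i\le1$ for all $i$, so that $w(i,j)\le w(i+1,j)$ for $i<j$. The vector
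$y=(\II-h)\ind$ solves $wy=\ind$, and $y_n=1$. If $y_j\ge0$ for all $j>i$, then
$$
y_i=1-\sum_{j>i}w(i,j)y_j\ \ge\ 1-\sum_{j>i}w(i+1,j)y_j=0 .
$$
Therefore $y_0\ge0$, which is the last assertion.
\end{proof}

Since $h(i,j)$ does not depend on the rest of the path, \eqref{eq:renewal} can be summed over all
paths. We do this in a setting that covers both theorems. Let $F$ and $\Gamma$ be measurable spaces.
The elements $\gamma$ of $\Gamma$ are called {\it steps}, and each has an endpoint $\gamma^+\in F$,
depending measurably on $\gamma$. Let $\pi(x,d\gamma)$ be a countable sum of finite kernels from $F$
to $\Gamma$, and let $\xi(\gamma)\ge0$ be jointly measurable random weights. They define the random
kernel
$$
Qf(x)=\int\pi(x,d\gamma)\,\xi(\gamma)f(\gamma^+).
$$

\begin{proposition}
\label{pro:kernel}
Assume that $\xi(\gamma_1),\dots,\xi(\gamma_n)$ satisfy the hypotheses of Lemma \ref{lem:kaluza} for
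every finite sequence of steps. Then there is a deterministic kernel $H\ge\EE Q$ such that
$$
\sum_{n\ge0}\EE(Q^n)=\sum_{n\ge0}H^n .
$$
If $\xi\le1$ and $\pi(x,\Gamma)\le1$ for all $x$, then $H\ind\le\ind$.
\end{proposition}

\begin{proof}
Let $h(\gamma_1,\dots,\gamma_n)$ be the number $h(0,n)$ given by Lemma \ref{lem:kaluza}. It is
nonnegative and measurable. Define
$$
H_nf(x)=\int\pi(x,d\gamma_1)\,\pi(\gamma_1^+,d\gamma_2)\cdots\pi(\gamma_{n-1}^+,d\gamma_n)\,
h(\gamma_1,\dots,\gamma_n)\,f(\gamma_n^+),
$$
and $H=\sum_{n\ge1}H_n$. Then $H\ge H_1=\EE Q$. The kernel $\EE(Q^n)$ is given by the same integral
with $w(0,n)$ in place of $h(0,n)$. By \eqref{eq:renewal} and Tonelli's theorem,
$$
\EE(Q^n)=\sum_{k\ge1}\ \sum_{n_1+\dots+n_k=n}H_{n_1}\cdots H_{n_k},\qquad n\ge1,
$$
and we sum over $n$. For the last assertion, use $\pi$ to generate from $x$ a random sequence of
steps $\gamma_1,\gamma_2,\dots$, which may terminate. Then $H\ind(x)$ is the mean of
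$\sum_nh(\gamma_1,\dots,\gamma_n)$, and this sum is at most $1$ by Lemma \ref{lem:kaluza}.
\end{proof}

In the next two proofs a step is a piece of path with exponential duration.

\begin{proof}(Theorem \ref{the:1})

\noindent$(i)$ Fix $p>0$. A step consists of states $i_0,\dots,i_k$, with $k\ge0$ and consecutive
states distinct, and holding times $t_0,\dots,t_k>0$. Its endpoint is $i_k$. On the steps with
$i_0=i$, let $\pi(i,\cdot)$ be the counting measure on the states times
$p\,e^{-p(t_0+\dots+t_k)}dt_0\cdots dt_k$. Let $a(\gamma)$ record the times spent and the jumps made
by $\gamma$, and put $\xi(\gamma)=\chi_{a(\gamma)}(M)$. Since $\chi_a\chi_b=\chi_{a+b}$, condition
\eqref{eq:att} implies \eqref{eq:kaluza}.

Write $M=D-A$, where $D$ is the diagonal of $M$. Integrating the holding times,
\begin{equation}
\label{eq:Q}
Q=p\sum_{k\ge0}(p\II+D)^{-1}\big(A(p\II+D)^{-1}\big)^k=p(p\II+M)^{-1}.
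\end{equation}
The series converges because $p\II+M$ is an $M$-matrix. Also $Q\ge0$ and
$(\II-Q)^{-1}=\II+pM^{-1}\ge0$, so $\sum_nQ^n=\II+pM^{-1}$. Proposition \ref{pro:kernel} gives a
matrix $H\ge\EE Q$ with $\sum_nH^n=\II+pU$. This sum is finite, so $U_p=U+p^{-1}\II$ is nonsingular,
with inverse
$$
N_p=p(\II-H).
$$

For $i\ne j$, the term $k=1$ of \eqref{eq:Q} gives
\begin{equation}
\label{eq:off}
(N_p)_{ij}\le\EE\Big(\frac{p^2M_{ij}}{(p+M_{ii})(p+M_{jj})}\Big)\le0 .
\end{equation}
To bound the diagonal, repeat the construction using only the steps that stay at $i$. It yields a
number $H'\le H_{ii}$ with $\sum_n(H')^n=1+p\,\EE(1/M_{ii})$. Since $H_{ii}<1$,
\begin{equation}
\label{eq:diag}
0<(N_p)_{ii}\le\frac p{1+p\,\EE(1/M_{ii})}\le\frac1{\EE(1/M_{ii})}.
\end{equation}
For $i\ne j$, the equality $(N_pU_p)_{ij}=0$ and the signs of the entries imply
\begin{equation}
\label{eq:compact}
|(N_p)_{ij}|\,(U_p)_{jj}\le(N_p)_{ii}\,(U_p)_{ij}.
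\end{equation}
As $U_{jj}>0$, the matrices $N_p$ stay bounded when $p\to\infty$. Every limit point is an inverse of
$U$, so $U$ is nonsingular and $N_p\to U^{-1}$. Letting $p\to\infty$ in \eqref{eq:off} and
\eqref{eq:diag} proves \eqref{eq:bounds}. In particular $U^{-1}$ is an $M$-matrix.

\noindent$(ii)$ Assume $M\ind\ge0$ almost surely, and let $M^*$ be the entrywise essential infimum of
$M$. We claim that $M^*$ is finite and $M^*\ind\ge0$. Fix $i$, and let $Y_1,\dots,Y_r$ list the
variable $e^{-M_{ii}}$ and those $|M_{ij}|$, $j\ne i$, that are not almost surely zero. From
\eqref{eq:att} with $b=0$ we get $\EE\prod_lY_l^k\ge\prod_l\EE Y_l^k$ for all $k\ge1$. Taking $k$-th
roots and letting $k\to\infty$,
$$
\Big\|\prod_lY_l\Big\|_\infty\ge\prod_l\|Y_l\|_\infty .
$$
The left side is finite because $|M_{ij}|\le M_{ii}$. Hence each $Y_l$ is bounded, and for every
$\delta>0$ the inequalities $Y_l\ge(1-\delta)\|Y_l\|_\infty$ hold simultaneously with positive
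probability. So row $i$ of $M^*$ is a limit of rows with nonnegative sum, which proves the claim.

Almost surely $\chi_a(M)\le\chi_a(M^*)$ for all $a$. Discard the steps with
$\chi_{a(\gamma)}(M^*)=0$. For the others, multiply $\pi$ by $\chi_{a(\gamma)}(M^*)$ and divide
$\xi$ by the same number. This changes neither $Q$ nor $H$, and it preserves \eqref{eq:kaluza}. Now
$\xi\le1$, and by \eqref{eq:Q} applied to $M^*$ the vector of total masses of $\pi$ is
$p(p\II+M^*)^{-1}\ind\le\ind$. Proposition \ref{pro:kernel} gives $N_p\ind\ge0$, and therefore
$U^{-1}\ind\ge0$. For double potentials apply this also to $M^t$, which is attractive.
\end{proof}

\begin{proof}(Theorem \ref{the:2})

\noindent$(i)$ We first extend \eqref{eq:att} to all finite measures. Given $a\ne0$, sample
independent points $x_1,x_2,\dots$ with law $a/a(F)$ and put
$a_k=\frac{a(F)}k\sum_{j\le k}\delta_{x_j}$. By the law of large numbers and Fubini's theorem, for
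almost every sample we have $\int V\,da_k\to\int V\,da$ in $[0,\infty]$, almost surely in $V$.
Approximate $b$ and $c$ in the same way and use bounded convergence.

Fix $p>0$. A step is a path $\omega$ together with a time $t<\zeta(\omega)$, and its endpoint is
$\omega_t$. Take
$$
\pi(x,d\omega\,dt)=P_x(d\omega)\,pe^{-pt}\,dt,\qquad \xi(\omega,t)=e^{-\int_0^tV(\omega_s)\,ds}.
$$
Condition \eqref{eq:att}, applied to occupation measures, gives \eqref{eq:kaluza}. By the Markov
property, for $n\ge1$,
$$
Q^nf(x)=E_x\int_0^\zeta\frac{p^nt^{n-1}}{(n-1)!}\,e^{-pt}f(X_t)\,e^{-\int_0^tV(X_s)\,ds}\,dt ,
$$
so $\sum_{n\ge0}\EE(Q^n)=\II+pU$. Proposition \ref{pro:kernel} gives a sub-Markov kernel
$H^{(p)}\ge\EE Q$ with $\sum_n(H^{(p)})^n=\II+pU$. Since $U$ is bounded, $\II+pU$ is invertible on
bounded functions, with inverse $\II-H^{(p)}$. Thus
$$
R_p:=p^{-1}H^{(p)}=U(\II+pU)^{-1}.
$$
The first expression shows that $pR_p$ is sub-Markov. The second gives
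$R_p-R_q=(q-p)R_pR_q$ and $0\le U-R_p=pUR_p\le pU^2$. This proves the first assertion. The potential
kernel of any sub-Markov resolvent satisfies the Complete Maximum Principle (see \cite{DM}).

\noindent$(ii)$ The operator $U$ commutes with translations, and hence so does $H^{(p)}$. Let
$r_p(dx)=\int_0^\infty e^{-pt}P_0(X_t\in dx)\,dt$, and consider the nonnegative measures
$$
\Sigma_p=p\big(H^{(p)}(0,\cdot)-\EE Q(0,\cdot)\big),\qquad \alpha_p=p\big(p\,r_p-\EE Q(0,\cdot)\big).
$$
Take Fourier transforms in $(\II-H^{(p)})(\II+pU)=\II$. Since $\widehat r_p=1/(p+\psi)$, we obtain
\begin{equation}
\label{eq:fourier}
\frac1{\widehat u+1/p}=\frac{p\,\psi}{p+\psi}+\widehat\alpha_p-\widehat\Sigma_p .
\end{equation}
From $1-e^{-y}\le y$ and stationarity,
$$
\alpha_p(dx)\le v\int_0^\infty p^2te^{-pt}P_0(X_t\in dx)\,dt .
$$
The right side has mass $v$ and tends weakly to $v\delta_0$ as $p\to\infty$. By Jensen's inequality,
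$\EE\, e^{-\int_0^tV(X_s)ds}\le\EE\, e^{-tV(0)}$, so the mass of $\alpha_p$ is at least
$\EE\big(pV(0)/(p+V(0))\big)$, which tends to $v$. Therefore $\widehat\alpha_p\to v$ pointwise.

Equation \eqref{eq:fourier} at $k=0$ shows that $\Sigma_p$ has mass at most $v$. So for each $k$ the
right side of \eqref{eq:fourier} is bounded in $p$, which forces $\widehat u(k)\ne0$. It follows that
$\widehat\Sigma_p$ converges to the continuous function $\psi+v-1/\widehat u$. By L\'evy's continuity
theorem this function is the Fourier transform of a finite nonnegative measure $\Sigma$. Its mass is
$v-1/\ell$, and \eqref{eq:dyson} follows.
\end{proof}

\section{Proof of Corollary \ref{cor:spin} and Theorem \ref{the:3}.}

\begin{proof}(Corollary \ref{cor:spin})
For $s\in[0,\infty)^n$ put $M(s)=\diag(s)-J$, and let $\rho=\prod_i\rho_i$. As \eqref{eq:spin} is
normalizable, $M(s)$ is positive definite for $\rho$-almost every $s$. The product $I$ of the
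intervals $\{y:\rho_i([0,y])>0\}$ has full measure. Below any $s\in I$ there is a set of positive
measure, so $M(s)$ is positive definite, and hence an $M$-matrix, for every $s\in I$.

Integrating out the spins gives $C=\EE(M(s)^{-1})$, where $s$ has a density proportional to
$(\det M(s))^{-N/2}$ on $I$ with respect to $\rho$. This density is MTP$_2$, because
$$
-\partial_i\partial_j\log\det M(s)=\big((M(s)^{-1})_{ij}\big)^2\ge0 .
$$
So Proposition \ref{pro:ex} $(i)$ and Theorem \ref{the:1} apply. On a torus,
$1/\widehat C(k)-1/\widehat C(0)=-\sum_x(C^{-1})_{0x}(1-\cos k\cdot x)$, which gives \eqref{eq:ir}.

For the pinned field take $\rho_i=\delta_{m_i}+\varepsilon(L/2\pi)^{N/2}\delta_L$ and let
$L\to\infty$. The covariance matrices converge to that of the pinned field, whose diagonal is
positive. The probability that $s=m$ has a positive limit, so by \eqref{eq:bounds} the diagonals of
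the inverses stay bounded. As in \eqref{eq:compact}, the inverses then converge, and the conclusions
pass to the limit.
\end{proof}

\begin{proof}(Theorem \ref{the:3})

\noindent{\it Step 1: the survival probability.} The trajectories of the traps form a Poisson
process with some intensity $\mu$, so the field $\beta\eta_s(x)$ on $[0,\infty)\times\ZZ^d$ is
attractive by Proposition \ref{pro:ex} $(iii)$. For a fixed path $X$ put
$$
W_{s,t}=\EE\, e^{-\beta\int_s^t\eta_r(X_r)\,dr}=\exp\Big(-\int(1-e^{-L_{s,t}})\,d\mu\Big),
\qquad L_{s,t}(Y)=\beta\int_s^t\ind_{\{X_r=Y_r\}}\,dr .
$$
By stationarity $W_{s,t}$ depends only on the increments of $X$ on $[s,t]$, and $Z_t=E_0W_{0,t}$.
Let $g_r(x)$ be the transition function of a trap, so that $g_r(x)\le g_r(0)=O(r^{-d/2})$. Then
$$
0\le\log\frac{W_{0,t}}{W_{0,s}W_{s,t}}=\int(1-e^{-L_{0,s}})(1-e^{-L_{s,t}})\,d\mu
\le\int L_{0,s}L_{s,t}\,d\mu\le\nu\beta^2\int_0^\infty r\,g_r(0)\,dr=:\log K,
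$$
and $K<\infty$ because $d\ge5$. Hence $Z_sZ_t\le Z_{s+t}\le KZ_sZ_t$. By Fekete's lemma
$\lambda=-\lim t^{-1}\log Z_t$ exists, and
\begin{equation}
\label{eq:u}
K^{-1}\le u_t:=e^{\lambda t}Z_t\le1 .
\end{equation}

\noindent{\it Step 2: tightness.} We use an exponential twist, as in \cite{Davies}. For
$\theta\in\RR^d$ consider, on the $L^2$ space of the law of $\eta_0$, the semigroup
$$
T^\theta_tf(\eta)=E\Big(e^{\theta\cdot X_t-\beta\int_0^t\eta_r(X_r)\,dr}\,
f\big(\eta_t(X_t+\cdot)\big)\ \Big|\ \eta_0=\eta\Big).
$$
Expanding over the jumps of $X$ shows that its generator is
$$
\mathcal L+\frac\kappa{2d}\sum_{|e|=1}\big(e^{\theta\cdot e}\tau_e-\II\big).
$$
Here $\tau_e$ is the unitary shift by $e$, with adjoint $\tau_{-e}$, and $\mathcal L$ generates the
trap system killed at rate $\beta\eta(0)$. The traps are reversible, so $\mathcal L$ and $T^0_t$ are
self-adjoint. For bounded $f$ we have
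$\langle f,T^0_tf\rangle\le\|f\|_\infty^2Z_t\le\|f\|_\infty^2e^{-\lambda t}$ for all $t$. Bounded
functions are dense, so the spectral theorem gives $\|T^0_t\|\le e^{-\lambda t}$. It also shows that
$u_t=e^{\lambda t}\langle\ind,T^0_t\ind\rangle$ is nonincreasing. By \eqref{eq:u}, $u_t$ has a limit
$z\ge K^{-1}$.

The generators of $T^\theta$ and $T^0$ differ by a bounded operator whose symmetric part has norm at
most $\Lambda(\theta)=\frac\kappa{2d}\sum_e(\cosh(\theta\cdot e)-1)$. Therefore
$\|T^\theta_t\|\le e^{t(\Lambda(\theta)-\lambda)}$, and for $r\le s\le t$,
$$
\mathbf E_t\,e^{\theta\cdot(X_s-X_r)}
=Z_t^{-1}\langle\ind,T^0_r\,T^\theta_{s-r}\,T^0_{t-s}\ind\rangle\le Ke^{(s-r)\Lambda(\theta)}.
$$
Choosing $|\theta|=(s-r)^{-1/2}$ along the coordinate axes, we find a constant $c$ such that
\begin{equation}
\label{eq:moment}
\mathbf E_t|X_s-X_r|^4\le c\,(s-r)^2\qquad\text{whenever }s-r\ge1 .
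\end{equation}
By Step 1, the law under $\mathbf P_t$ of the number of jumps in a unit interval is bounded by a
constant times a Poisson law. So the largest oscillation of $X$ on such an interval is $o(\sqrt t)$
in probability. With \eqref{eq:moment} and Kolmogorov's criterion, the rescaled processes are tight
and their limit points are continuous.

\noindent{\it Step 3: independent pieces.} For a fixed path $X$, apply Lemma \ref{lem:kaluza} to
$$
\xi_k=\exp\Big(-\beta\int_{k-1}^{k\wedge t}\eta_r(X_r)\,dr\Big),\qquad 1\le k\le\lceil t\rceil .
$$
Formula \eqref{eq:renewal} writes $W_{0,t}$ as a sum, over the subdivisions of $[0,t]$ at integer
times, of products of nonnegative factors. Each factor depends only on the increments of $X$ on one
piece. So $\mathbf P_t$ is the marginal of a joint law of a path and a subdivision.

Let $h_n(X)\le1$ be the factor of the piece $[0,n]$. Let $\mathbf Q$ be the measure on paths of
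integer duration that equals $e^{\lambda n}h_n(X)P_0(dX)$ on paths of duration $n\ge1$. Write $\Theta$
for the duration and $\Delta$ for the displacement, and put $q_n=\mathbf Q(\Theta=n)$. Independence of
the increments gives $u_n=\sum_{j=1}^nq_ju_{n-j}$. So for $0<y<1$, by \eqref{eq:u},
$$
1-\sum_nq_ny^n=\Big(\sum_nu_ny^n\Big)^{-1}\in\big[1-y,\ K(1-y)\big].
$$
Letting $y\uparrow1$ shows that $\mathbf Q$ is a probability and that $\mathbf Q(\Theta)\le K$. Let
$\widetilde X$ be the concatenation of independent pieces with law $\mathbf Q$. For integer $n$,
$\mathbf P_n$ is the law of $\widetilde X$ on $[0,n]$, given that a piece ends at time $n$.

The law $\mathbf Q$ is invariant under the symmetries of the lattice. In particular, given their
durations, the displacements of the pieces are independent and centered. With
$v_j=\mathbf Q(|\Delta|^2;\Theta=j)$ we get
$$
u_n\,\mathbf E_n|X_n|^2=\sum_{i+j+l=n}u_i\,v_j\,u_l\ \ge\ K^{-2}\sum_{j\le n}(n-j)\,v_j .
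$$
The left side is $O(n)$ by \eqref{eq:moment}, so $\mathbf Q(|\Delta|^2)<\infty$. Moreover $v_1>0$,
since $h_1=W_{0,1}>0$. By symmetry the covariance of $\Delta$ is $\sigma^2\mathbf Q(\Theta)\,\II$ for
some $\sigma\in(0,\infty)$.

\noindent{\it Step 4: the limit.} By Donsker's theorem and the law of large numbers, the position of
$\widetilde X$ at the end of the last piece completed by time $st$, divided by $\sqrt t$, converges as
a process in $s$ to $\sigma$ times a Brownian motion. The piece covering a given time belongs to a
set $B$ with probability at most $\mathbf Q(\Theta;B)$. So its duration and its oscillation are tight,
uniformly in that time. Hence the finite dimensional laws of $\widetilde X_{st}/\sqrt t$ converge to
the same limit.

Fix $\delta\in(0,1)$ and let $S$ be the first time after $(1-\delta)t$ at which a piece ends. For
$\widetilde X$, the probability of $\{S<t\}$ tends to $1$. On this event, the law of the pieces up to
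time $S$ under $\mathbf P_t$ has density $u_{t-S}/u_t\ge1$ with respect to their law for
$\widetilde X$. So the total variation distance between the laws of $X$ and $\widetilde X$ on
$[0,(1-\delta)t]$ tends to $0$. As $\delta$ is arbitrary, this identifies all the limit points in
Step 2.
\end{proof}

\section{Some complements}
\label{sec:comp}

For random killing, attractiveness is also necessary if the conclusion is required to survive
exponential reweighting. For a random vector $V\in[0,\infty)^n$ and $b\in(0,\infty)^n$, let $\EE_b$
be the expectation after reweighting by $e^{-\langle b,V\rangle}$.

\begin{proposition}
The following are equivalent.
\begin{enumerate}[(i)]
\item $V$ is attractive.
\item For every $b\in(0,\infty)^n$ and every $M$-matrix $M_0$, the matrix
$U=\EE_b(M_0+\diag V)^{-1}$ is nonsingular and $(U^{-1})_{ij}\le(M_0)_{ij}$ for $i\ne j$.
\end{enumerate}
\end{proposition}

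\begin{proof}
Reweighting preserves \eqref{eq:att}, and $U\le M_0^{-1}$. So $(i)$ implies $(ii)$ by
Theorem \ref{the:1}.

Conversely, fix $i\ne j$, take $M_0=s\II-e_ie_j^t$ with $s>0$, and put $Y_l=1/(s+V_l)$. Then
$$
(U^{-1})_{ij}=-\frac{\EE_b(Y_iY_j)}{\EE_b(Y_i)\,\EE_b(Y_j)},
$$
so $(ii)$ says that $Y_i$ and $Y_j$ are nonnegatively correlated under $\EE_b$. Since
$s-s^2Y_l\uparrow V_l$ as $s\to\infty$, the same holds for $V_i$ and $V_j$. This means
$\partial_i\partial_j\log\Psi(b)\ge0$, an inequality that is automatic for $i=j$. Now \eqref{eq:att}
follows by integration and continuity, as in Proposition \ref{pro:ex} $(iv)$.
\end{proof}

Increasing a conductance raises two diagonal entries and lowers two off-diagonal ones, so
Proposition \ref{pro:ex} does not apply to independent conductances. In fact the conclusion of
Theorem \ref{the:1} can fail for them.

\begin{example}
Let $M_0$ be the tridiagonal matrix of size $4$ with $2$ on the diagonal and $-1$ next to it. Let $B$
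have columns $e_1-e_2$ and $e_3-e_4$, and put $M=M_0+BDB^t$, where $D$ is diagonal with independent
entries, uniform on $\{0,t\}$. With $G=B^tM_0^{-1}B$ and $G_t=\EE(G^{-1}+D)^{-1}$, the Woodbury
formula gives
$$
\big(\EE M^{-1}\big)^{-1}=M_0+B\,(G_t^{-1}-G^{-1})\,B^t .
$$
Here
$$
G=\frac15\begin{pmatrix}4&-1\\-1&4\end{pmatrix},\qquad
\lim_{t\to\infty}G_t=\frac1{80}\begin{pmatrix}31&-4\\-4&31\end{pmatrix}.
$$
So the $(1,3)$ entry of $(\EE M^{-1})^{-1}$ tends to $\frac{64}{189}-\frac13=\frac1{189}>0$.
\end{example}

Finally, Corollary \ref{cor:spin} does not include the Ising and $\phi^4$ models, whose single spin
laws are not Gaussian mixtures. We have not been able to decide whether their zero field covariance
matrices are inverse $M$-matrices on every graph.

\begin{thebibliography}{99}

\bibitem{ADS} Athreya, S., Drewitz, A., Sun, R., An invariance principle for a random walk among
moving traps via thermodynamic formalism. Preprint, (2025).

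\bibitem{BV} Bolthausen, E., Velenik, Y., Critical behavior of the massless free field at the
depinning transition. Comm. Math. Phys. 223, 161--203, (2001).

\bibitem{Bourgain} Bourgain, J., On a homogenization problem. J. Stat. Phys. 172, 314--320, (2018).

\bibitem{Davies} Davies, E.B., Explicit constants for Gaussian upper bounds on heat kernels.
Amer. J. Math. 109, 319--333, (1987).

\bibitem{Powers} Dellacherie, C., Duarte, M., Mart\'inez, S., San Mart\'in, J., Vandaele, P.,
Powers of Brownian Green potentials. arXiv:2004.02930, (2020).

\bibitem{libro} Dellacherie, C., Mart\'inez, S., San Mart\'in, J., Inverse $M$-matrices and
Ultrametric Matrices. Lecture Notes in Mathematics 2118, Springer (2014).

\bibitem{DMS2020} Dellacherie, C., Mart\'inez, S., San Mart\'in, J., Inverse $M$-matrix, a new
characterization. Linear Algebra Appl. 595, 182--191, (2020).

\bibitem{DM} Dellacherie, C., Meyer, P.-A., Probabilities and Potential C. North-Holland (1988).

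\bibitem{DGRS} Drewitz, A., G\"artner, J., Ram\'irez, A.F., Sun, R., Survival probability of a random
walk among a Poisson system of moving traps. In: Probability in Complex Physical Systems, 119--158,
Springer (2012).

\bibitem{FKG} Fortuin, C.M., Kasteleyn, P.W., Ginibre, J., Correlation inequalities on some partially
ordered sets. Comm. Math. Phys. 22, 89--103, (1971).

\bibitem{FSS} Fr\"ohlich, J., Simon, B., Spencer, T., Infrared bounds, phase transitions and
continuous symmetry breaking. Comm. Math. Phys. 50, 79--95, (1976).

\bibitem{GLS} Gripenberg, G., Londen, S.-O., Staffans, O., Volterra Integral and Functional
Equations. Cambridge University Press (1990).

\bibitem{IV} Ioffe, D., Velenik, Y., Ballistic phase of self-interacting random walks. In: Analysis
and Stochastics of Growth Processes and Interface Models, 55--79, Oxford University Press (2008).

\bibitem{Kalikow} Kalikow, S.A., Generalized random walk in a random environment.
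Ann. Probab. 9, 753--768, (1981).

\bibitem{Kaluza} Kaluza, Th., \"Uber die Koeffizienten reziproker Potenzreihen.
Math. Z. 28, 161--170, (1928).

\bibitem{KR} Karlin, S., Rinott, Y., Classes of orderings of measures and related correlation
inequalities. I. Multivariate totally positive distributions. J. Multivariate Anal. 10, 467--498,
(1980).

\bibitem{KellerLemm} Keller, M., Lemm, M., Asymptotic expansion of the annealed Green's function and
its derivatives. arXiv:2107.11583, (2021).

\bibitem{MV} Mukherjee, C., Varadhan, S.R.S., Identification of the polaron measure I: fixed coupling
regime and the central limit theorem for large times. Comm. Pure Appl. Math. 73, 350--383, (2020).

\bibitem{Simonovits} Simonovits, A., A note on the underestimation and overestimation of the Leontief
inverse. Econometrica 43, 493--498, (1975).

\bibitem{SW} Speicher, R., Woroudi, R., Boolean convolution. In: Free Probability Theory, Fields
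Inst. Commun. 12, 267--279, (1997).

\end{thebibliography}
\end{document}
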